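# Sublinear Robust Matrix Recovery: Frank-Wolfe Meets Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe-Thresholding method of Mu, Zhang, Wright and Goldfarb solves penalized principal component pursuit to error $O(1/k)$ in $k$ iterations, each of which processes all the observations. We show that, when the observations are matrix entries, the same rate can be reached at a cost that does not depend on the size of the matrix. After one pass over the data, any entry of a single near-optimal solution can be computed from a submatrix with $\tilde O(k^2)$ rows and columns, in time polynomial in $k$ alone. We also give a sampled Frank-Wolfe method that returns explicit factors after reading $\tilde O((m+n)k^2)$ entries of an $m\times n$ matrix, and we prove that this number is optimal up to logarithmic factors. For bounded data the initial pass can be omitted. Nothing is assumed about rank, incoherence, the corruptions or the pattern of observed entries.

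## 1. Introduction

Let $M\in\mathbb R^{m\times n}$ be a data matrix that is believed to be the sum of a low-rank part, a sparse part and noise, and assume that only the entries indexed by a set $\Omega$ are available. The standard convex estimator of the first two parts solves

$$\min_{L,S}\ f(L,S)\doteq\tfrac12\|\mathcal P_\Omega[L+S-M]\|_F^2+\lambda_L\|L\|_*+\lambda_S\|S\|_1, \tag{1.1}$$

where $\mathcal P_\Omega$ sets the unobserved entries to zero and $\lambda_L,\lambda_S>0$. This is the entrywise case of compressive principal component pursuit (CPCP) [1], and it covers robust PCA and robust matrix completion [2]. *How much of the data must an algorithm work with in order to solve (1.1) to a given accuracy?*

Proximal methods such as FISTA [3] compute a large singular value decomposition (SVD) in every iteration. The Frank-Wolfe-Thresholding (FW-T) method of Mu, Zhang, Wright and Goldfarb [4] needs only a leading singular pair. Let $(L^\star,S^\star)$ be an optimal solution and $f^\star$ the optimal value. The main theorem of [4] gives

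$$f(L^k,S^k)-f^\star\le\frac{\min\{4(\|L^\star\|_*+r_L)^2+4(\|S^\star\|_1+r_S)^2,\ 16U_L^2+16U_S^2\}}{k+2}. \tag{1.2}$$

Here $U_L=f(0,0)/\lambda_L$ and $U_S=f(0,0)/\lambda_S$, while $r_L$ and $r_S$ are the largest values of $\|L\|_F$ and $\|S\|_F$ on the set $\{f\le f(0,0)\}$. The $k$ iterations cost at least $k|\Omega|$ operations.

Later work has mostly reduced the number of iterations. Garber, Kaplan and Sabach [5] improved the constant for strongly convex losses. Sliding methods [6, 7] reach error $O(1/k)$ with $O(\sqrt k)$ gradients. Linear rates are known under strong convexity or quadratic growth, usually with further conditions on the solution [8, 9, 10, 11]. A multilevel version of FW-T [12] makes the SVD cheaper. All of these methods sweep through $\Omega$ repeatedly. Stochastic Frank-Wolfe methods [13, 14] sample the gradient, but their bounds involve Euclidean variances or component smoothness constants, which for (1.1) grow with the size of the matrix.

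A second line of work solves a small submatrix and extends the result [15, 16]. Its guarantees concern the recovery of a planted incoherent matrix. Worst-case guarantees at dimension-free cost are known for ordinary low-rank approximation [17, 18] and for the values of some dense semidefinite relaxations [19]. To our knowledge, none is known for (1.1).

In this paper we prove such a guarantee. Put $H=\min_Sf(0,S)$. After one pass over the data, our *core method* fixes a random pair $(\hat L,\hat S)$ with

$$\mathbb E f(\hat L,\hat S)-f^\star=O\Big(\frac{\sqrt H\,\|L^\star\|_*}{k}+\frac H{k^2}\Big). \tag{1.3}$$

Any entry of this pair can be computed from a submatrix of side $\tilde O(k^2)$ in $\tilde O(k^7)$ operations, *independently of $m$, $n$ and $|\Omega|$*. The right side of (1.3) is $O(U_L^2/k)$, so the term $U_S^2$ of (1.2) also disappears. For explicit output we give a *Frank-Wolfe-Sampling* (FW-S) method, which keeps the $O(1/k)$ rate and replaces $|\Omega|$ by $\tilde O((m+n)k^2)$ in the cost of an iteration. A lower bound shows that the factor $k^2$ is necessary in both results.

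The bound (1.2) also holds when $\mathcal P_\Omega$ is replaced by an arbitrary orthogonal projection. Our results are limited to (1.1), which is the setting of all the experiments in [4].

Several ingredients are borrowed. FW-S combines the step of [4] with entrywise sparsification [20] and the recursive gradient estimator used in [14]. The core method samples by energy as in [17], and treats unusually large entries much as in [21, 22]. Its analysis uses leave-one-out stability [23] and the trace-exponential argument of matrix multiplicative weights [24]. The main new step is a stability bound for a canonical factorization of the solution (Lemma 4.4). It shows that row and column factors computed in *different* small problems fit together.

Section 2 eliminates the sparse term and collects the matrix inequalities we need. Sections 3 and 4 develop FW-S and the core method. Section 5 proves the lower bound, and Section 6 discusses limitations. Logarithms are natural, and $\|\cdot\|$ is the operator norm of a matrix or the Euclidean norm of a vector. The notation $\tilde O$ hides logarithmic factors, which for the core method do not involve $m$ or $n$.

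## 2. Preliminaries

### 2.1. Elimination of the sparse term

For fixed $L$, the best $S$ in (1.1) is $S(L)=\mathcal T_{\lambda_S}[\mathcal P_\Omega[M-L]]$, where $\mathcal T$ is entrywise soft-thresholding. It is therefore enough to minimize

$$\phi(L)\doteq f(L,S(L))=h(L)+\lambda_L\|L\|_*,\qquad h(L)=\sum_{i,j}\ell_{ij}(L_{ij}).$$

Here $\ell_{ij}(x)=\min_s\{\frac12(M_{ij}-x-s)^2+\lambda_S|s|\}$ is a Huber loss on $\Omega$, and $\ell_{ij}=0$ elsewhere. Our algorithms output $\hat L$, and $\hat S$ always means $S(\hat L)$. We assume that an entry can be looked up, or found to be missing, in constant time.

Call $\ell:\mathbb R\to\mathbb R$ *regular* if it is nonnegative and convex with a 1-Lipschitz derivative. Each $\ell_{ij}$ is regular, and our upper bounds use no other property of the losses. A regular function satisfies

$$\ell'(x)^2\le2\ell(x),\qquad \ell(x)\le2\ell(0)+x^2. \tag{2.1}$$

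The first inequality follows from $0\le\ell(x-\ell'(x))\le\ell(x)-\frac12\ell'(x)^2$. The second follows from the first and the quadratic upper bound at $0$.

We write $G(L)=-\nabla h(L)$ for the residual. The matrix $\Gamma=G(0)$ is the observed data clipped at $\pm\lambda_S$, and $\|\Gamma\|_F^2\le2h(0)$. If $\|\Gamma\|\le\lambda_L$, then $L=0$ is optimal.

### 2.2. Matrix inequalities

**Matrix Freedman inequality** [25, Corollary 1.3]. Let $Y_t=X_1+\dots+X_t$ be a martingale of $m\times n$ matrices with $\|X_t\|\le b$. Suppose that $\sum_t\mathbb E_{t-1}X_tX_t^\top$ and $\sum_t\mathbb E_{t-1}X_t^\top X_t$ have norm at most $v$ almost surely. Then

$$\mathbb P\{\max_t\|Y_t\|\ge x\}\le(m+n)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big). \tag{2.2}$$

**Trace inequalities.** We use the inequalities of Golden and Thompson [26], Powers and Størmer [27], and Araki and Yamagami [28]:

$$\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)\qquad(A,B\text{ symmetric}), \tag{2.3}$$

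$$\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*\qquad(A,B\succeq0), \tag{2.4}$$

$$\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F^2\le2\|A-B\|_F^2. \tag{2.5}$$

For symmetric $A,B$ with orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,v_j)$, and scalar functions $g_1,g_2$, direct expansion gives

$$\operatorname{tr}[g_1(A)g_2(B)]=\sum_{i,j}\langle u_i,v_j\rangle^2g_1(\alpha_i)g_2(\beta_j). \tag{2.6}$$

**Spectral penalties** [29]. Let $\rho$ be even, convex and differentiable, and let $R(C)=\sum_i\rho(\sigma_i(C))$. Then $R$ is convex and differentiable. If $C=U\Sigma V^\top$ is an SVD, then $\nabla R(C)=U\rho'(\Sigma)V^\top$. The conjugate of $R$ is $R^*(G)=\sum_i\rho^*(\sigma_i(G))$.

**A canonical factorization.** Recall that $\|C\|_*$ is the minimum of $\frac12(\|X\|_F^2+\|Y\|_F^2)$ over factorizations $C=XY^\top$. Let $A_+$ denote the positive part of a symmetric matrix $A$, and define

$$\operatorname{dil}(C)=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix},\qquad Z(C)=(2\operatorname{dil}(C)_+)^{1/2}.$$

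Then

$$Z(C)^2=\begin{pmatrix}(CC^\top)^{1/2}&C\\C^\top&(C^\top C)^{1/2}\end{pmatrix}.$$

Thus $Z(C)$ has a row $z_r$ for each row $r$ of $C$ and a row $z_s$ for each column $s$ of $C$, and

$$C_{rs}=\langle z_r,z_s\rangle,\qquad\|z_r\|^2=(U\Sigma U^\top)_{rr},\qquad\sum_r\|z_r\|^2=\sum_s\|z_s\|^2=\|C\|_*. \tag{2.7}$$

## 3. FW-S Method with Sublinear Iterations

A Frank-Wolfe step uses the residual only through its leading singular pair. An estimate that is accurate in operator norm is therefore sufficient, and such an estimate can be sparse. Throughout this section $d=m+n$, and we assume $\Gamma\ne0$.

For a matrix $\Delta$ and a distribution $\pi$ on its entries, let $\operatorname{Sample}(\Delta,\pi,N)$ be the average of $N$ independent copies of $(\Delta_{ij}/\pi_{ij})e_ie_j^\top$ with $(i,j)\sim\pi$. Algorithm 1 samples $\Gamma$ once and afterwards samples only the changes in the residual. Two probability vectors $p,p'$ record where these changes can be large. The input $\tau$ is any upper bound on $\|L^\star\|_*$, for example $U_L$.

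**Algorithm 1** (FW-S method for problem (1.1))

1. **Input:** $k\ge1$, $\tau\ge\|L^\star\|_*$ and $\zeta\in(0,1)$.
2. **Initialization:** Set $\Lambda=\tau+\|\Gamma\|_F$, $N=\lceil42dk^2\log(k+1)\log(d/\zeta)\rceil$ and $L^0=0$. Let $p\in\mathbb R^m$ and $p'\in\mathbb R^n$ be uniform. Set $\hat G^0=\operatorname{Sample}(\Gamma,\pi,N)$ with $\pi_{ij}=\frac{\Gamma_{ij}^2}{2\|\Gamma\|_F^2}+\frac1{2mn}$.
3. **For** $t=0,\dots,k-1$, with $\gamma_t=2/(t+2)$:
   - (a) Find unit vectors $u,v$ with $u^\top\hat G^tv\ge\|\hat G^t\|-\Lambda/k$.
   - (b) Set $\tau_t=\tau$ if $u^\top\hat G^tv>\lambda_L$, and $\tau_t=0$ otherwise.
   - (c) Set $L^{t+1}=(1-\gamma_t)L^t+\gamma_t\tau_tuv^\top$, stored in factored form.
   - (d) With $\pi_{ij}=\frac19(p_i+u_i^2+\frac1m)(p'_j+v_j^2+\frac1n)$, set $\hat G^{t+1}=\hat G^t+\operatorname{Sample}(G(L^{t+1})-G(L^t),\pi,\lceil\gamma_tN\rceil)$.
   - (e) Update $p_i\leftarrow(1-\gamma_t)p_i+\gamma_tu_i^2$ and $p'_j\leftarrow(1-\gamma_t)p'_j+\gamma_tv_j^2$.

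**Lemma 3.1.** *With probability at least $1-\zeta$, we have $\|\hat G^t-G(L^t)\|\le\Lambda/k$ for all $t\le k$.*

*Proof.* By induction and the Cauchy-Schwarz inequality, $|L^t_{ij}|\le\tau\sqrt{p_ip'_j}$ at the start of iteration $t$. Since each $\ell'_{ij}$ is 1-Lipschitz, the matrix $\Delta$ sampled in step (d) satisfies

$$|\Delta_{ij}|\le\gamma_t\tau\Big(\sqrt{p_ip'_j}+|u_iv_j|\Big)\le3\gamma_t\tau\sqrt{\pi_{ij}}.$$

So every call to Sample has $\pi_{ij}\ge1/(9mn)$ and $\Delta_{ij}^2\le c^2\pi_{ij}$, where $c=\sqrt2\|\Gamma\|_F$ in the initialization and $c=3\gamma_t\tau$ in iteration $t$.

The centered draws form a martingale, and the matrices $\hat G^t-G(L^t)$ are among its partial sums. In a call with $N'$ draws, each increment has norm at most $c(3\sqrt{mn}+1)/N'\le2dc/N'$. The uncentered second moments of a draw are diagonal, with entries $\sum_j\Delta_{ij}^2/\pi_{ij}$ or $\sum_i\Delta_{ij}^2/\pi_{ij}$. Hence the call adds at most $dc^2/N'$ to either variance.

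Since $\sum_t\gamma_t\le2\log(k+1)$, inequality (2.2) applies with increment bound $6d\Lambda/N$ and variance bound $18d\Lambda^2\log(k+1)/N$. Taking $x=\Lambda/k$ bounds the failure probability by

$$d\exp\Big(-\frac N{42dk^2\log(k+1)}\Big)\le\zeta.\qquad\square$$

**Theorem 3.2.** *After one pass to prepare the initial distribution, Algorithm 1 reads $O(dk^2\log^2(k+1)\log(d/\zeta))$ entries of $M$. With probability at least $1-\zeta$,*

$$\phi(L^k)-f^\star\le\frac{11\tau^2+3\tau\|\Gamma\|_F}{k}.$$

*Proof.* The number of draws is at most $N+2N\log(k+1)+k$. Assume the event of Lemma 3.1, and write $G=G(L^t)$. Steps (a) and (b) give

$$\tau_t(u^\top Gv-\lambda_L)\ge\tau(\|G\|-\lambda_L)_+-\frac{3\tau\Lambda}k\ge\langle G,L^\star\rangle-\lambda_L\|L^\star\|_*-\frac{3\tau\Lambda}k.$$

Let $w_0=0$ and $w_{t+1}=(1-\gamma_t)w_t+\gamma_t\tau_t$, so that $\|L^t\|_*\le w_t\le\tau$. Put

$$\varepsilon_t=h(L^t)+\lambda_Lw_t-f^\star-3\tau\Lambda/k.$$

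Smoothness gives $h(L^{t+1})\le h(L^t)-\gamma_t\langle G,\tau_tuv^\top-L^t\rangle+2\gamma_t^2\tau^2$, and convexity gives $h(L^t)-\langle G,L^\star-L^t\rangle\le h(L^\star)$. Together with the first display, these yield

$$\varepsilon_{t+1}\le(1-\gamma_t)\varepsilon_t+2\gamma_t^2\tau^2.$$

As $\gamma_0=1$, induction shows that $\varepsilon_t\le8\tau^2/(t+2)$ for $t\ge1$. Take $t=k$. $\square$

**Cost.** Evaluating a sampled entry of $L^t$ takes $O(k)$ operations. On the event of Lemma 3.1 we have $\|\hat G^t\|\le2\Lambda$, so the Lanczos method performs step (a), with high probability, in $\tilde O(\sqrt k)$ products with $\hat G^t$ and its transpose [30]. The total after the initial pass is $\tilde O(dk^2\cdot k^{3/2})$. FW-T with the same eigensolver and accuracy costs $\tilde O(|\Omega|\cdot k^{3/2})$. When the number of draws would exceed $|\Omega|$, one can use the exact residual instead.

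## 4. Core Method with Dimension-Free Cost

FW-S still handles vectors of length $m$ and $n$. In this section we remove that dependence. Section 4.1 defines a small problem on a sampled array, Section 4.2 explains how it determines a solution of (1.1), and Section 4.3 proves the error bound.

### 4.1. Reformulation on a sampled array

Call probability vectors $a\in\mathbb R^m$, $b\in\mathbb R^n$ and a number $H>0$ *admissible* if

$$\sum_j\ell_{ij}(0)\le Ha_i\ \text{ for all }i,\qquad\sum_i\ell_{ij}(0)\le Hb_j\ \text{ for all }j. \tag{4.1}$$

One pass, costing $O(|\Omega|+m+n)$, gives admissible weights with $H=h(0)$. If $|M_{ij}|\le M_{\max}$ is known, then uniform weights are admissible with $H=\frac12mnM_{\max}^2$, and no pass is needed.

If $\lambda_L\ge\sqrt{2H}$, then $L=0$ is optimal and we return it. If a row or column has weight zero, setting it to zero in $L$ increases neither $h(L)$ nor $\|L\|_*$, so we output zeros there. From now on we assume that $\lambda_L<\sqrt{2H}$ and that all weights are positive.

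Fix an integer $q\ge3$ and set

$$\delta=\sqrt{6H/q},\qquad\lambda_1=\lambda_L+\delta\sqrt{\log q},\qquad\kappa=\lambda_1+(250+2\log q)\delta,\qquad\sigma_0=\delta/q^2.$$

Since $\lambda_L<\delta\sqrt{q/3}$ and $\log q\le q/e$, we have $\lambda_1\le1.2\,\delta\sqrt q$.

The obvious approach is to sample $q$ rows and $q$ columns, rescale, and solve (1.1) on the sample. It meets two obstacles. First, a single entry can dominate the sample. For $M=I/\sqrt n$ with $n=q^2$, the rescaled sample contains an entry equal to $1$ with constant probability, although $\|M\|=1/q$. Second, the sampled problem can have many solutions, so solutions on overlapping samples need not agree. We address these in turn.

**Heavy entries.** Call $(i,j)$ *heavy* if $\ell_{ij}(0)>qHa_ib_j/(3\log q)$. For heavy entries let $\bar\ell_{ij}(x)=\ell_{ij}(x)-\ell_{ij}(0)-\ell'_{ij}(0)x$, and for the others let $\bar\ell_{ij}=\ell_{ij}$. These functions are regular. Put $\bar h(L)=\sum_{i,j}\bar\ell_{ij}(L_{ij})$, and let $c_0$ be the sum of $\ell_{ij}(0)$ over the heavy entries.

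**Lemma 4.1.** *For every $L$, $\ |h(L)-\bar h(L)-c_0|\le\delta\sqrt{\log q}\,\|L\|_*$.*

*Proof.* The difference is $\langle\Theta,L\rangle$, where $\Theta_{ij}=\ell'_{ij}(0)$ on the heavy entries and $\Theta_{ij}=0$ elsewhere. By (2.1) and the definition of a heavy entry,

$$|\Theta_{ij}|\le\ell_{ij}(0)\sqrt{\frac{6\log q}{qHa_ib_j}}.$$

For unit vectors $u,v$, the Cauchy-Schwarz inequality and (4.1) give $\sum_{i,j}\ell_{ij}(0)|u_iv_j|/\sqrt{a_ib_j}\le H$. Hence $\|\Theta\|\le\delta\sqrt{\log q}$. $\square$

Define the rescaled losses

$$\ell^\#_{ij}(x)=\frac{\bar\ell_{ij}\big(q\sqrt{a_ib_j}\,x\big)}{q^2a_ib_j}.$$

They are regular, and $\ell^\#_{ij}(0)\le\theta\doteq H/(3q\log q)$.

An *array* consists of a list $(i_r)$ of at most $q$ row indices and a list $(j_s)$ of at most $q$ column indices, with repetitions allowed. The letters $r$ and $s$ always denote row and column positions, which we regard as disjoint sets of labels. The loss of the array is

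$$h^\#(C)=\sum_{r,s}\ell^\#_{i_rj_s}(C_{rs}).$$

The array is *balanced* if the numbers $\ell^\#_{i_rj_s}(0)$ sum to at most $\delta^2/2$ along each row and each column. Subarrays of a balanced array are balanced.

**Lemma 4.2.** *If $q$ rows are drawn from $a$ and $q$ columns from $b$, all independently, then the array is balanced with probability at least $1-2/q^2$.*

*Proof.* Conditionally on $i_r$, the sum $V$ along row $r$ has independent terms in $[0,\theta]$, and its mean is at most $H/q=3\theta\log q$. Therefore $\mathbb Ee^{V/\theta}\le e^{3(e-1)\log q}\le q^6$. Since $\delta^2/2=9\theta\log q$, Markov's inequality gives $\mathbb P\{V>\delta^2/2\}\le q^{-3}$. The same holds for columns, and a union bound finishes the proof. $\square$

**A curved penalty.** Consider the odd increasing bijection of $\mathbb R$ given by

$$\chi(y)=\frac{\sigma_0}\kappa\,y\exp\Big(\frac{y^2-\kappa^2}{\kappa\delta}\Big).$$

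Define $\rho$ by $\rho(0)=0$ and $\rho'=\chi^{-1}$, and let $R(C)=\sum_i\rho(\sigma_i(C))$. The *core problem* of an array is

$$\min_C\ h^\#(C)+R(C). \tag{4.2}$$

The function $\rho$ is strictly convex and coercive, and by (2.6) so is $R$. Hence (4.2) has a unique solution.

The penalty $R$ is close to $\kappa\|\cdot\|_*$, but it has some curvature. Precisely, for $\sigma_0\le x\le q\delta$,

$$\kappa\le\rho'(x)\le\kappa+2\delta\log q\le2\kappa,\qquad x\rho''(x)\ge\delta/5. \tag{4.3}$$

To see this, let $y=\rho'(x)$. Then $y\ge\kappa$ because $\chi(\kappa)=\sigma_0$, and $3\log q\ge\log(x/\sigma_0)\ge2(y-\kappa)/\delta$. Finally,

$$\frac1{x\rho''(x)}=\frac{\chi'(y)}{\chi(y)}=\frac1y+\frac{2y}{\kappa\delta}\le\frac5\delta.$$

### 4.2. Core algorithm: combining sampling and factorization

The algorithm samples one array. To find the factor of row $i$, it adds that row to the array, solves the core problem, and reads the factor from the canonical factorization. Columns are treated in the same way.

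**Algorithm 2** (Core method for problem (1.1))

1. **Input:** $q\ge3$ and admissible $(a,b,H)$.
2. **Initialization:** Independently draw a list $I$ of $q-1$ rows from $a$ and a list $J$ of $q-1$ columns from $b$.
3. **Factor of row $i$:** Append $i$ to $I$. If the resulting $q\times(q-1)$ array is not balanced, set $\xi_i=0$. Otherwise let $C$ solve (4.2), and let $\xi_i$ be the row of $Z(C)$ at the appended position, with its diagonal entry deleted. Return $x_i=\sqrt{qa_i}\,\xi_i$.
4. **Factor of column $j$:** Append $j$ to $J$, and obtain $\eta_j$ from the $(q-1)\times q$ array in the same way. Return $y_j=\sqrt{qb_j}\,\eta_j$.
5. **Entry $(i,j)$:** Return $\hat L_{ij}=\langle x_i,y_j\rangle$.

Steps 3 to 5 are run on demand, always starting from the original $I$ and $J$. The coordinates of $\xi_i$ and $\eta_j$ are indexed by the $2q-2$ positions of $I$ and $J$. All answers are therefore entries of one matrix $\hat L=XY^\top$ of rank less than $2q$, where $X$ and $Y$ have rows $x_i$ and $y_j$.

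### 4.3. Convergence analysis

We first show that no row or column of a balanced array carries much of the solution.

**Lemma 4.3.** *Let $C$ solve (4.2) for a balanced array, and let $G=-\nabla h^\#(C)$. Then:*

- *(i) every row and every column of $G$ has norm at most $\delta$;*
- *(ii) every row of $Z(C)$ has squared norm at most $\delta$, and $\|C\|\le q\delta$;*
- *(iii) $\|G\|\le\kappa+2\delta\log q\le2\kappa$, and $\langle G,C\rangle\ge\kappa(\|C\|_*-q\sigma_0)$.*

*Proof.* Optimality gives $G=\nabla R(C)=U\rho'(\Sigma)V^\top$. For $\sigma\ge0$ we have $\sigma\rho'(\sigma)\ge\max\{0,\kappa(\sigma-\sigma_0)\}$. By (2.7),

$$(GC^\top)_{rr}\ge\max\{0,\ \kappa(\|z_r\|^2-\sigma_0)\}. \tag{4.4}$$

Convexity and (2.1) give

$$\ell^\#_{i_rj_s}(0)\ge\ell^\#_{i_rj_s}(C_{rs})+G_{rs}C_{rs}\ge\tfrac12G_{rs}^2+G_{rs}C_{rs}.$$

Summing along row $r$, we obtain $\frac12\sum_sG_{rs}^2+(GC^\top)_{rr}\le\delta^2/2$. With (4.4), this proves (i) for rows and shows that $\|z_r\|^2\le\sigma_0+\delta^2/(2\kappa)\le\delta$. Columns are symmetric. Next, $\|C\|\le\sum_r\|z_r\|^2\le q\delta$. Part (iii) follows from (4.3) and from summing (4.4) over $r$. $\square$

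Now fix a balanced $q\times q$ array with solution $C$, and put $Z=Z(C)$. For a row or column position $p$, let $C^{(p)}$ be the solution for the array without $p$, padded with zeros at $p$. Put $Z^{(p)}=Z(C^{(p)})$, and note that row $p$ and column $p$ of this matrix vanish. The next lemma shows that deleting $p$ moves the *entire* factorization by little more than a multiple of the length of the single row $z_p$.

**Lemma 4.4.** *For every position $p$, $\ \|Z-Z^{(p)}\|_F^2\le52\|z_p\|^2+16\delta/q$.*

*Proof.* By transposition we may assume that $p=r$ is a row. Let $C_-$ and $G_-$ be $C$ and $G$ with row $r$ set to zero, let $g^\top$ be row $r$ of $G$, and write $C'=C^{(r)}$. Denote by $D_R(A,B)=R(A)-R(B)-\langle\nabla R(B),A-B\rangle$ the Bregman divergence of $R$.

*Step 1: $D_R(C_-,C')\le\frac\delta2\|z_r\|^2$.* Let $h_-$ be $h^\#$ without the terms of row $r$. The gradient of $h_-+R$ vanishes at $C'$, and $\nabla h_-(C_-)=-G_-$. Using the convexity of $h_-$ twice, and then the definition of $R^*$, we get

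$$D_R(C_-,C')\le(h_-+R)(C_-)-(h_-+R)(C')\le R(C_-)-\langle G_-,C_-\rangle+R^*(G_-). \tag{4.5}$$

Since $(\rho^*)'=\chi$, we have $R^*(B)=\psi(B^\top B)-\psi(0)$, where

$$\psi(A)=\frac{\sigma_0\delta}2\operatorname{tr}\exp\Big(\frac{A-\kappa^2I}{\kappa\delta}\Big).$$

The function $\psi$ is convex. Put $W=2\nabla\psi(G^\top G)\succ0$. Then $C=GW$, and so $C_-=G_-W$. Replacing $\psi$ by its tangent at $G^\top G$ gives

$$\begin{aligned}R(C_-)&=\sup_B\{\langle B,G_-W\rangle-R^*(B)\}\\&\le\sup_B\{\langle B,G_-W\rangle-\tfrac12\langle W,B^\top B-G^\top G\rangle\}-R^*(G)\\&=\langle G_-,C_-\rangle+\tfrac12g^\top Wg-R^*(G).\end{aligned}$$

The last supremum is attained at $B=G_-$, and we used $G_-^\top G_-=G^\top G-gg^\top$. On the other hand, (2.3) and the bound $e^{-A}\preceq I-A+\frac12A^2$ for $A\succeq0$ give

$$R^*(G_-)-R^*(G)\le\frac{\kappa\delta}2\operatorname{tr}\big[W\big(e^{-gg^\top/(\kappa\delta)}-I\big)\big]\le-\tfrac12g^\top Wg+\frac{\|g\|^2}{4\kappa\delta}\,g^\top Wg.$$

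When we substitute both bounds into (4.5), the terms $\pm\frac12g^\top Wg$ cancel. By Lemma 4.3, $\|g\|\le\delta$ and $g^\top Wg=(GC^\top)_{rr}\le2\kappa\|z_r\|^2$. This proves Step 1.

*Step 2: $\|Z(C_-)-Z(C')\|_F^2\le20\|z_r\|^2+8\delta/q$.* Let $x,y\in[-q\delta,q\delta]$, and put $\bar x=\max\{x,\sigma_0\}$ and $\bar y=\max\{y,\sigma_0\}$. The scalar divergence $D_\rho(x,y)$ is the integral of $|x-w|\rho''(w)$ over the interval between $x$ and $y$. Keeping only $w\ge\sigma_0$ and using (4.3), we find

$$D_\rho(x,y)\ge\frac\delta5\Big(\bar x\log\frac{\bar x}{\bar y}-\bar x+\bar y\Big)\ge\frac\delta5\big(\sqrt{\bar x}-\sqrt{\bar y}\big)^2.$$

The second inequality is $\log w\le w-1$ at $w=\sqrt{\bar y/\bar x}$. Since $0\le\sqrt{\bar x}-\sqrt{x_+}\le\sqrt{\sigma_0}$, and likewise for $y$, it follows that

$$\big(\sqrt{2x_+}-\sqrt{2y_+}\big)^2\le\frac{20}\delta D_\rho(x,y)+4\sigma_0.$$

By Lemma 4.3(ii), the eigenvalues of $\operatorname{dil}(C_-)$ and $\operatorname{dil}(C')$ lie in $[-q\delta,q\delta]$. Apply the last inequality to each pair of eigenvalues, and sum with the weights in (2.6). These weights add up to $2q$, and the weighted sum of the scalar divergences is $2D_R(C_-,C')$. Hence

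$$\|Z(C_-)-Z(C')\|_F^2\le\frac{40}\delta D_R(C_-,C')+8q\sigma_0,$$

and Step 2 follows from Step 1.

*Step 3: $\|Z-Z(C_-)\|_F^2\le6\|z_r\|^2$.* Let $\Pi$ project onto the span of the eigenvectors of $\operatorname{dil}(C_-)$ with positive eigenvalues. These vectors vanish at position $r$, so

$$\Pi Z^2\Pi\succeq2\,\Pi\operatorname{dil}(C)\Pi=2\,\Pi\operatorname{dil}(C_-)\Pi=Z(C_-)^2.$$

Put $t_1=\operatorname{tr}Z^2-\operatorname{tr}\Pi Z^2\Pi$ and $t_2=\operatorname{tr}\Pi Z^2\Pi-\operatorname{tr}Z(C_-)^2$. Inequality (2.5), applied to $Z$ and $Z\Pi$, and inequality (2.4) give

$$\|Z-(\Pi Z^2\Pi)^{1/2}\|_F^2\le2t_1,\qquad\|(\Pi Z^2\Pi)^{1/2}-Z(C_-)\|_F^2\le t_2.$$

Thus $\|Z-Z(C_-)\|_F^2\le3(t_1+t_2)=6(\|C\|_*-\|C_-\|_*)$. Moreover, $\|C_-\|_*\ge\langle UV^\top,C_-\rangle=\|C\|_*-\|z_r\|^2$. This proves Step 3.

The lemma follows from Steps 2 and 3 and the inequality $\|A+B\|_F^2\le2\|A\|_F^2+2\|B\|_F^2$. $\square$

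Next we compare the output of the algorithm with the core solution. Given any $q\times q$ array and a pair $(r,s)$, run Algorithm 2 with $I$ and $J$ equal to the two lists without $r$ and $s$. Let $\xi_{rs}$ and $\eta_{rs}$ be the vectors it computes for row $i_r$ and column $j_s$. Define

$$\Upsilon_{rs}=q^2\ell^\#_{i_rj_s}(\langle\xi_{rs},\eta_{rs}\rangle)+\frac{\lambda_1q}2\big(\|\xi_{rs}\|^2+\|\eta_{rs}\|^2\big),\qquad\Upsilon=\frac1{q^2}\sum_{r,s}\Upsilon_{rs}.$$

**Lemma 4.5.** *Every $q\times q$ array satisfies $\Upsilon\le2q^2\delta^2$. If the array is balanced, then for every $q\times q$ matrix $A$,*

$$\Upsilon\le h^\#(A)+(\kappa+2\delta\log q)\|A\|_*+335\delta^2.$$

*Proof.* By Lemma 4.3(ii) and the rule for unbalanced arrays, $\|\xi_{rs}\|^2$ and $\|\eta_{rs}\|^2$ never exceed $\delta$. Inequality (2.1) then gives $\Upsilon_{rs}\le q^2(2\theta+\delta^2)+\lambda_1q\delta\le2q^2\delta^2$.

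Suppose that the array is balanced, and put $\nu=\|C\|_*+\delta$. Write row $r$ of $Z^{(s)}$ as $z_r+\alpha_{rs}$, and row $s$ of $Z^{(r)}$ as $z_s+\beta_{rs}$. Lemma 4.4 and (2.7) give

$$\sum_{r,s}\|\alpha_{rs}\|^2\le52\nu,\qquad\sum_{r,s}\|\beta_{rs}\|^2\le52\nu. \tag{4.6}$$

Core solutions are unique, so reordering an array only reorders its solution. Hence $\xi_{rs}$ and $\eta_{rs}$ are $z_r+\alpha_{rs}$ and $z_s+\beta_{rs}$ with coordinates $r$ and $s$ deleted. The first of these vectors vanishes at $s$ and the second at $r$, so the deletion does not change their inner product. Therefore

$$\Delta_{rs}\doteq\langle\xi_{rs},\eta_{rs}\rangle-C_{rs}=\langle\alpha_{rs},z_s\rangle+\langle z_r,\beta_{rs}\rangle+\langle\alpha_{rs},\beta_{rs}\rangle.$$

By Lemma 4.3(i), both $\sum_{r,s}G_{rs}^2\|z_s\|^2$ and $\sum_{r,s}G_{rs}^2\|z_r\|^2$ are at most $\delta^2\nu$, and $|G_{rs}|\le\delta$. The Cauchy-Schwarz inequality and (4.6) yield

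$$|\langle G,\Delta\rangle|\le(2\sqrt{52}+52)\delta\nu\le67\delta\nu.$$

Lemma 4.3(ii) bounds $\|z_r\|$ and $\|z_s+\beta_{rs}\|$ by $\sqrt\delta$. So $|\Delta_{rs}|\le\sqrt\delta(\|\alpha_{rs}\|+\|\beta_{rs}\|)$, which gives $\frac12\|\Delta\|_F^2\le104\delta\nu$. By smoothness,

$$h^\#(C+\Delta)\le h^\#(C)+171\delta\nu.$$

For the norm terms, the triangle inequality and (4.6) give

$$\frac1q\sum_{r,s}\|\xi_{rs}\|^2\le\Big(\sqrt{\|C\|_*}+\sqrt{52\nu/q}\Big)^2\le\|C\|_*+\frac{45\nu}{\sqrt q},$$

and the same bound holds for the vectors $\eta_{rs}$. Since $\lambda_1\le1.2\,\delta\sqrt q$, we conclude that

$$\Upsilon\le h^\#(C)+\lambda_1\|C\|_*+225\delta\nu\le h^\#(C)+\kappa\|C\|_*+250\delta^2.$$

By Lemma 4.3(iii), $\kappa\|C\|_*\le\langle G,C\rangle+\kappa q\sigma_0$, and $\kappa q\sigma_0\le85\delta^2$ for $q\ge3$. Finally, convexity gives $h^\#(C)+\langle G,C\rangle\le h^\#(A)+\langle G,A\rangle$, and Lemma 4.3(iii) bounds $\|G\|$. $\square$

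We can now prove the main result.

**Theorem 4.6.** *Let $M$, $\Omega$, $\lambda_L$ and $\lambda_S$ be arbitrary, let $(a,b,H)$ be admissible, and let $q\ge3$ and $\delta=\sqrt{6H/q}$. The matrix $\hat L$ defined by Algorithm 2 satisfies, for every $L\in\mathbb R^{m\times n}$,*

$$\mathbb E\,\phi(\hat L)\le\phi(L)+(250+6\log q)\,\delta\,\|L\|_*+340\,\delta^2.$$

*Given the weights, $\hat L_{ij}$ and $\hat S_{ij}$ depend only on the entries of $M$ in the rows $I\cup\{i\}$ and the columns $J\cup\{j\}$. In particular, $H=h(0)$ and $q=\lceil k\log k\rceil^2$ give (1.3) for every $k\ge2$.*

*Proof.* Extend $I$ and $J$ by one more independent draw each, which produces a random $q\times q$ array. For the pair $(r,s)$ of new positions, the average of $\Upsilon_{rs}$ over the two new indices is

$$\sum_{i,j}\bar\ell_{ij}(\langle x_i,y_j\rangle)+\frac{\lambda_1}2\big(\|X\|_F^2+\|Y\|_F^2\big)\ge\bar h(\hat L)+\lambda_1\|\hat L\|_*\ge\phi(\hat L)-c_0,$$

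where the last step is Lemma 4.1. All the variables $\Upsilon_{rs}$ have the same distribution. Hence $\mathbb E\phi(\hat L)\le c_0+\mathbb E\Upsilon$.

Define $A_{rs}=L_{i_rj_s}/(q\sqrt{a_{i_r}b_{j_s}})$, so that $\mathbb Eh^\#(A)=\bar h(L)$. Write $L=X_0Y_0^\top$ with $\|X_0\|_F^2=\|Y_0\|_F^2=\|L\|_*$. The sampled rows of $X_0$ and $Y_0$, divided by $\sqrt{qa_{i_r}}$ and $\sqrt{qb_{j_s}}$ respectively, form a factorization of $A$. Each of its factors has expected squared Frobenius norm $\|L\|_*$, so $\mathbb E\|A\|_*\le\|L\|_*$.

The second bound in Lemma 4.5 is nonnegative for every array. Lemmas 4.2 and 4.5 therefore give

$$\mathbb E\Upsilon\le\bar h(L)+(\kappa+2\delta\log q)\|L\|_*+335\delta^2+\frac2{q^2}\cdot2q^2\delta^2.$$

By Lemma 4.1, $c_0+\bar h(L)\le h(L)+\delta\sqrt{\log q}\,\|L\|_*$. The total coefficient of $\|L\|_*$ is thus $\lambda_L+(250+4\log q+2\sqrt{\log q})\delta$, which proves the inequality. The statement about dependence is immediate from the algorithm. $\square$

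**Cost.** Approximate core solutions suffice. If every $\xi_i$ and $\eta_j$ has error at most $\sqrt\delta/q^2$, then each inner product moves by $O(\delta/q^2)$. The rescaled losses have slope $O(\delta)$ on the relevant interval, so each $\Upsilon_{rs}$ moves by $O(\delta^2)$, and only the constant 340 changes. By (2.4) and the nonexpansiveness of $A\mapsto A_+$ in the Frobenius norm,

$$\|Z(C)-Z(\tilde C)\|_F^2\le4\sqrt q\,\|C-\tilde C\|_F.$$

It is therefore enough to find $C$ to within $\delta/\operatorname{poly}(q)$.

The derivative $\chi'(y)$ increases with $|y|$, so (4.3) gives $\rho''\ge1/(5q)$ on $[-q\delta,q\delta]$. By (2.6), $R$ is $1/(5q)$-strongly convex on the ball $\|C\|\le q\delta$, which contains the solution. The accelerated proximal gradient method [31] on this ball needs $O(\sqrt q\log q)$ iterations. Each requires one SVD of order at most $q$ and at most $q$ scalar equations. With the usual cubic cost for an SVD, one entry of $(\hat L,\hat S)$ takes $\tilde O(q^{7/2})=\tilde O(k^7)$ operations.

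**Corollary 4.7.** *Let $H=h(0)$ and $0<\varepsilon<1$. With $q=\tilde O(1+H/(\lambda_L\varepsilon)^2)$, Algorithm 2 gives $\mathbb Ef(\hat L,\hat S)\le(1+\varepsilon)f^\star$.*

*Proof.* We may assume $\lambda_L<\sqrt{2H}$. If $L^\star=0$, then $f^\star=H\ge\lambda_L^2/2$. Otherwise optimality forces $\|G(L^\star)\|=\lambda_L$, and (2.1) again gives $f^\star\ge\lambda_L^2/2$. Also $\|L^\star\|_*\le f^\star/\lambda_L$. Theorem 4.6 now bounds the relative error by $(250+6\log q)\delta/\lambda_L+680(\delta/\lambda_L)^2$. $\square$

The experiments in [4] take $\lambda_L=c\|\mathcal P_\Omega[M]\|_F$, where $c$ depends only on the application and the fraction of observed entries. Then $H/\lambda_L^2\le1/(2c^2)$, so the sample size in Corollary 4.7 does not grow with the data.

**Remark 1.** For $H=h(0)$ and $\lambda_L<\sqrt{2H}$, we have $\|L^\star\|_*\le U_L$ and $\sqrt{H/2}\le H/\lambda_L\le U_L$. So (1.3) is $O(U_L^2/k)$. The first alternative in (1.2) can be smaller than this on some instances. However, suppose that $\lambda_S\le\lambda_L$ and $f^\star\le f(0,0)/2$. Then both points $(L^\star\pm\frac14U_Le_1e_1^\top,\ S^\star\mp\frac14U_Le_1e_1^\top)$ lie in $\{f\le f(0,0)\}$, so $r_L\ge U_L/4$. In that case (1.3) is at most a constant times the full bound (1.2).

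## 5. Lower Bound

The initial pass of both algorithms uses only the magnitudes of the observed entries. Under a known bound $M_{\max}$, FW-S can also omit it, by sampling $\Gamma$ uniformly and replacing $\|\Gamma\|_F$ with $\sqrt{mn}\,M_{\max}$. Either algorithm then determines all of $\hat L$ from $\tilde O((m+n)k^2)$ entries. We show that this count is optimal up to logarithmic factors, on instances where all magnitudes are equal and known.

**Theorem 5.1.** *Let $k\ge2$ and $m\ge n\ge1000k^2$, with $k$ dividing $n$. Consider fully observed matrices with entries $\pm1/\sqrt{mn}$, and let $\lambda_L=1/(4k)$ and $\lambda_S=2$. For every randomized adaptive algorithm that reads at most $mk^2/10$ entries and outputs $\hat L$, there is such a matrix for which*

$$\mathbb E\phi(\hat L)-f^\star\ge\frac{\|L^\star\|_*^2+h(0)}{16k}.$$

*Proof.* Every instance has $h(0)=\frac12$. Split the columns into $k$ equal groups, and draw an independent uniform sign $u_{ig}$ for each row $i$ and group $g$. Let $\beta=k^{-1/2}$, and put $A_{ij}=\beta u_{ig}/\sqrt{mn}$ for $j$ in group $g$. Given $A$, draw the entries of $M$ independently with means $A_{ij}$, and let $\Xi=M-A$. Then $\|A\|_F^2=1/k$, $\operatorname{rank}A\le k$, $\|A\|_*\le1$ and $\|\Xi\|_F\le2$.

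The norm $\|\Xi\|$ is at most twice the maximum of $x^\top\Xi y$ over $\frac14$-nets of the two unit spheres, of sizes at most $9^m$ and $9^n$ [32, Chapter 4]. By Hoeffding's inequality,

$$\mathbb P\{\|\Xi\|>\lambda_L\}\le9^{m+n}e^{-mn/(128k^2)}\le e^{-m}.$$

Since $\lambda_S>\lambda_L$ and $\|S\|_1\ge\|S\|_*$, the optimal $S$ is zero, and $L^\star$ has singular values $(\sigma_i(M)-\lambda_L)_+$. When $\|\Xi\|\le\lambda_L$, Weyl's inequality gives $\|L^\star\|_*\le\|A\|_*\le1$. In all cases $\|L^\star\|_*\le h(0)/\lambda_L=2k$. Consequently

$$\mathbb E\big[\|L^\star\|_*^2+h(0)\big]\le2,\qquad\mathbb Ef^\star\le\mathbb Ef(A/2,0)\le\frac12-\frac1{4k}. \tag{5.1}$$

Let $\mathcal F$ consist of the algorithm's random choices and the entries it has read. At every stage the signs are independent under the posterior distribution. Reading a new entry changes one posterior mean, from $\mu$ to $(\mu\pm\beta)/(1\pm\mu\beta)$ with probability $(1\pm\mu\beta)/2$. This change has mean zero and variance

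$$\frac{\beta^2(1-\mu^2)^2}{1-\mu^2\beta^2}\le\beta^2.$$

Summing over the reads, we obtain

$$\mathbb E\big\|\mathbb E[A\mid\mathcal F]\big\|_F^2=\frac{\beta^2}{mk}\sum_{i,g}\mathbb E\big(\mathbb E[u_{ig}\mid\mathcal F]\big)^2\le\frac{\beta^2}{mk}\cdot\beta^2\cdot\frac{mk^2}{10}=\frac1{10k}.$$

If an entry of $\hat L$ exceeds $\frac32$ in magnitude, then $\phi(\hat L)\ge\frac12=\phi(0)$, and we may replace the output by zero. We can thus assume that all losses are in their quadratic range, so that

$$\phi(\hat L)=\tfrac12+\Big[\tfrac14\|\hat L\|_F^2-\langle A,\hat L\rangle\Big]+\Big[\tfrac14\|\hat L\|_F^2-\langle\Xi,\hat L\rangle+\lambda_L\|\hat L\|_*\Big].$$

Given $\mathcal F$, the first bracket has expectation at least $-\|\mathbb E[A\mid\mathcal F]\|_F^2$. The second bracket is nonnegative when $\|\Xi\|\le\lambda_L$, and it is always at least $-\|\Xi\|_F^2\ge-4$. With (5.1), this gives

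$$\mathbb E[\phi(\hat L)-f^\star]\ge\frac1{4k}-\frac1{10k}-4e^{-m}\ge\frac1{8k}\ge\frac{\mathbb E[\|L^\star\|_*^2+h(0)]}{16k}.$$

The inequality therefore holds for at least one $M$. $\square$

## 6. Discussion

We have shown that, for entrywise observations, the $O(1/k)$ accuracy of FW-T can be reached without repeated passes over the data. FW-S produces explicit factors from $\tilde O((m+n)k^2)$ entries. The core method produces any requested entry at a cost that depends only on $k$, and it needs no bound on the solution. Theorem 5.1 shows that both sample sizes are optimal up to logarithmic factors.

These are worst-case results for large matrices. FW-S saves work only when $(m+n)k^2$ is well below $|\Omega|$, and the core method needs much larger matrices before it pays off. We have not optimized the constants or run experiments, and we do not claim that the running-time exponents are optimal. Two questions remain open. One is whether the core solve for each new row can be replaced by a single regression, as in [16], without increasing the sample size. The other is which sensing operators, beyond entrywise sampling, admit a similar guarantee.

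## References

[1] J. Wright, A. Ganesh, K. Min and Y. Ma, "Compressive principal component pursuit," *Information and Inference*, 2013.

[2] E. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?," *J. ACM*, 2011.

[3] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[4] C. Mu, Y. Zhang, J. Wright and D. Goldfarb, "Scalable robust matrix recovery: Frank-Wolfe meets proximal methods," *SIAM J. Sci. Comput.*, 2016; arXiv:1403.7588.

[5] D. Garber, A. Kaplan and S. Sabach, "Improved complexities of conditional gradient-type methods with applications to robust matrix recovery problems," arXiv:1802.05581.

[6] G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization," *SIAM J. Optim.*, 2016.

[7] D. Garber, "Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity," arXiv:2511.02821.

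[8] Z. Allen-Zhu, E. Hazan, W. Hu and Y. Li, "Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls," *NeurIPS*, 2017.

[9] L. Ding, Y. Fei, Q. Xu and C. Yang, "Spectral Frank-Wolfe algorithm: strict complementarity and linear convergence," *ICML*, 2020.

[10] D. Garber, "Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity," arXiv:2608.09569.

[11] H. Qi, H. Wang and L. Zhang, "Rank-adaptive and linearly convergent Frank-Wolfe method over spectrahedron via nonconvex oracle," arXiv:2609.08522.

[12] V. Hovhannisyan, Y. Panagakis, P. Parpas and S. Zafeiriou, "Fast multilevel algorithms for compressive principle component pursuit," arXiv:2206.13369.

[13] E. Hazan and H. Luo, "Variance-reduced and projection-free stochastic optimization," *ICML*, 2016.

[14] A. Yurtsever, S. Sra and V. Cevher, "Conditional gradient methods via stochastic path-integrated differential estimator," *ICML*, 2019.

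[15] L. Mackey, A. Talwalkar and M. Jordan, "Distributed matrix completion and robust factorization," *JMLR*, 2015.

[16] R. Liu, Z. Lin, Z. Su and J. Gao, "Linear time principal component pursuit and its extensions using $\ell_1$ filtering," *Neurocomputing*, 2014.

[17] A. Frieze, R. Kannan and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, 2004.

[18] E. Tang, "A quantum-inspired classical algorithm for recommendation systems," *STOC*, 2019.

[19] B. Barak, M. Hardt, T. Holenstein and D. Steurer, "Subsampling mathematical relaxations and average-case complexity," *SODA*, 2011.

[20] D. Achlioptas and F. McSherry, "Fast computation of low-rank matrix approximations," *J. ACM*, 2007.

[21] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco and A. Ray, "Sublinear time eigenvalue approximation via random sampling," *ICALP*, 2023.

[22] W. Swartworth and D. Woodruff, "Tight sampling bounds for eigenvalue approximation," *SODA*, 2025.

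[23] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[24] K. Tsuda, G. Rätsch and M. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *JMLR*, 2005.

[25] J. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

[26] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[27] R. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, 1970.

[28] H. Araki and S. Yamagami, "An inequality for Hilbert-Schmidt norm," *Commun. Math. Phys.*, 1981.

[29] A. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, 1995.

[30] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, 1992.

[31] Yu. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, 2013.

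[32] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
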